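# ROBUST SCATTER MATRICES ATTAIN THE SHARP THRESHOLD FOR BLIND DETECTION IN IMPULSIVE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when an unknown signal can be detected in large dimensional impulsive noise whose covariance is entirely unknown, with no noise-only sample available. For $n$ observations $x_i=\sqrt{\tau_i}\,w_i+a_i$ in $\mathbb R^p$ and a signal-to-noise ratio $\theta$, the transition occurs when $\mathrm{Var}(1+\theta/\tau)/\mathbb E[(1+\theta/\tau)^2]$ crosses $\lim p/n$. Above this threshold, an explicit pair of robust scatter matrices detects the signal and yields a filter whose output signal-to-noise ratio is asymptotically minimax. This holds for general concentrated noise and arbitrarily heavy-tailed $\tau$. Below the threshold no test is uniformly consistent, even if the noise is Gaussian, the $\tau_i$ are revealed, and the covariance is known up to a rank one term.

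***Index Terms*—** Robust scatter matrix, concentration of measure, random matrices, phase transition, minimax detection.

## 1. INTRODUCTION

Consider a data matrix $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ with columns

$$x_i=\sqrt{\tau_i}\,w_i+a_i .$$

The noise vectors $w_i$ have covariance $C$, the *textures* $\tau_i>0$ make the noise impulsive, and $A=[a_1,\dots,a_n]$ is a deterministic signal. One wants to decide whether $A=0$ and, if not, to extract the signal.

The usual tools are the robust scatter matrices of Maronna [1] and Tyler [2], which weight each $x_ix_i^T$ by a function $u$ of its Mahalanobis distance. Their behavior for large $p,n$ was described in [3], and in [4] for signals in white noise. Louart and Couillet [5], [6] extended the analysis to concentrated vectors $w_i$. Both [4] and [5] end on the question of how $u$ should be chosen. Behind it lies a more basic question: what can any method achieve in this model, and do robust scatter matrices achieve it?

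The large dimensional detection results we know of use information on $C$. It is known in [4] and in the optimally weighted PCA of [7], it is Toeplitz in [8], and it is estimated from a noise-only sample in [9], [10]. We assume nothing on $C$. With constant textures the problem is then hopeless, since a Gaussian signal can be absorbed into $C$. We show that impulsiveness makes it solvable, with a sharp transition at

$$\frac{\mathrm{Var}(1+\theta/\tau)}{\mathbb E[(1+\theta/\tau)^2]}=\lim\frac pn,\qquad \theta=\lim\frac1n\|C^{-1/2}A\|^2. \tag{1}$$

The threshold is attained by comparing two members of the family

$$\hat C_t=\frac1n\sum_{i=1}^n\frac{x_ix_i^T}{\hat\tau_i+t},\qquad \hat\tau_i=x_i^T\Big(\sum_{j\ne i}x_jx_j^T\Big)^{-1}x_i. \tag{2}$$

For $t=0$ this is Tyler's weight. For $t>0$ it is the Student-type weight suggested at the end of [5]. Both are evaluated at leave-one-out distances, so no fixed point has to be computed, and $t$ is chosen from the data. Theorems 2 and 3 give the performance of this method in detection and in filtering. Theorem 4 shows that no procedure has a better worst-case performance.

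In fixed dimension, separating sources through their varying powers is classical [11], as is the joint diagonalization of two scatter matrices [12]. In large dimension, the closest analogues are the optimal spectral methods for phase retrieval [13], [14]. There the design is Gaussian or Haar distributed, and the weights depend on observed labels.

## 2. THE MODEL AND A DETERMINISTIC EQUIVALENT

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the order on symmetric matrices. Limits of random variables are in probability, and "w.h.p." means with probability tending to one. The matrices $C$ and $A$ depend on $n$, while constants do not.

**Assumption 1.** *$p/n\to c\in(0,\infty)$.*

**Assumption 2.** *$w_i=C^{1/2}z_i$, where $C\succ0$ is arbitrary and the $z_i$ are independent, centered, with covariance $I_p$. For every $q\ge2$ there is a constant $K_q$ such that, for all $i$ and all symmetric $M$,*

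$$\mathbb E\,|z_i^TMz_i-\operatorname{Tr}M|^q\le K_q\|M\|_F^q.$$

By the Hanson–Wright inequality of [15], this bound holds for centered isotropic vectors that are *concentrated*, meaning that $\mathbb P(|f(z_i)-\mathbb Ef(z_i)|\ge t)\le2e^{-t^2/K}$ for all 1-Lipschitz $f$. The entries of $z_i$ may thus be dependent, as in [5].

**Assumption 3.** *The $\tau_i$ are independent copies of a fixed random variable $\tau>0$, independent of the $z_i$, and $\mathbb E[\tau^{-2}]<\infty$.*

The upper tail of $\tau$ is unrestricted. The case $\mathbb E[\tau^{-2}]=\infty$ is treated in Remark 1.

**Assumption 4.** *$\frac1n\sum_i\|C^{-1/2}a_i\|^4=O(1)$, and for each fixed $j$ the $j$-th largest eigenvalue of $\Gamma=\frac1nC^{-1/2}AA^TC^{-1/2}$ tends to some $\theta_j\ge0$.*

Thus $\operatorname{Tr}\Gamma=O(1)$, but the rank of $A$ is arbitrary. The proofs use the whitened vectors

$$y_i=\frac{C^{-1/2}x_i}{\sqrt{\tau_i}}=z_i+\xi_i,\qquad \xi_i=\frac{C^{-1/2}a_i}{\sqrt{\tau_i}},\qquad Y=[y_1,\dots,y_n].$$

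They satisfy $\sum_i\mathbb E\|\xi_i\|^4=O(n)$. Comparing two scatter matrices leads to sums of the $y_iy_i^T$ with weights of both signs, which we parametrize as follows.

**Definition 1.** *A* profile *is a bounded measurable function $b=b(\tau)$ with $\sup b<1$ and $\mathbb E[b^2]<c$. We set*

$$S(b)=\frac1n\sum_{i=1}^n\frac{b(\tau_i)}{1-b(\tau_i)}\,y_iy_i^T,\qquad H(b)=S(b)+(c-\mathbb Eb)I_p-\mathbb E[b/\tau]\,\Gamma.$$

For small $|s|$, the function $b^{(s)}=(1+s)b/(1+sb)$ is again a profile, and $S(b^{(s)})=(1+s)S(b)$. Since $b^{(s)}=(1+s)b-sb^2+O(s^2)$,

$$H(b^{(s)})=(1+s)H(b)-s(c-\mathbb E[b^2])I_p+s\,\mathbb E[b^2/\tau]\,\Gamma+O(s^2), \tag{3}$$

where the remainder is deterministic and measured in operator norm.

**Theorem 1.** *We have $\|Y\|=O(\sqrt n)$ w.h.p. For every profile $b$ there is $\varepsilon>0$ such that $\varepsilon I_p\preceq H(b)\preceq\varepsilon^{-1}I_p$ w.h.p. Moreover, for deterministic $B\succeq0$ with $\operatorname{Tr}B=O(1)$,*

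$$\operatorname{Tr}\big(BH(b)^{-1}\big)-\frac1c\operatorname{Tr}B\to0.$$

*Proof.* We add the samples one at a time, in the spirit of the barrier method of [16], [17]. We may assume $\operatorname{Tr}B=1$.

*Step 1: a stopped process.* Let $y_i'=z_i+\xi_i1_{\{\|\xi_i\|\le\log n\}}$. Assumption 2, which also controls linear forms through rank one matrices $M$, gives

$$\|y_i'^TMy_i'-\operatorname{Tr}M\|_{L^q}=O(\log^2n)\,\|M\|_F. \tag{4}$$

Put $b_i=b(\tau_i)$, $g_i=b_i/(1-b_i)$ and $\Sigma_i=\mathbb E[b_iy_i'y_i'^T]$. The $g_i$ are bounded, $1+g_i$ is bounded below by a positive constant, and $\|\Sigma_i\|=O(\log^2n)$. Define

$$H_0=\frac pnI_p,\qquad H_k=H_{k-1}+\frac1n\big(g_ky_k'y_k'^T-\Sigma_k\big),$$

$$m_j(k)=\frac1n\operatorname{Tr}H_k^{-j},\qquad \varphi(k)=\operatorname{Tr}(BH_k^{-1}).$$

Call $k$ *regular* if

$$H_k\succ0,\quad |m_1(k)-1|\le n^{-2/5},\quad m_2(k)\le L_2,\quad m_3(k)\le L_3,\quad \varphi(k)\le2/c.$$

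Here $L_2=1+(c-\mathbb E[b^2])^{-1}$, and $L_3$ is a large constant fixed below. The index $0$ is regular for large $n$. Let $T$ be the first irregular index, or $n$ if there is none.

*Step 2: one increment.* Let $1\le k\le T$, so that $\|H_{k-1}^{-1}\|\le(L_3n)^{1/3}$. The matrix $G=(H_{k-1}-\Sigma_k/n)^{-1}$ depends only on the first $k-1$ samples, and lies between $(1\pm O(n^{-1/2}))H_{k-1}^{-1}$. Hence $\operatorname{Tr}G^l=O(n)$ for $l\le3$, $\operatorname{Tr}G^4=O(n^{4/3})$, and $\operatorname{Tr}(GBG)=O(n^{1/3})$. Set

$$Q_l=\tfrac1n\,y_k'^TG^ly_k'\quad(1\le l\le4),\qquad Q_B=y_k'^TGBGy_k'.$$

By (4) with large $q$ and a union bound, w.h.p. for all $k\le T$,

$$Q_1=m_1(k-1)+O(n^{-0.49}),\quad Q_2=m_2(k-1)+o(1),\quad Q_3,Q_4,Q_B=O(n^{0.35}).$$

On this event $1+g_kQ_1>0$. Therefore $H_k\succ0$ and

$$H_k^{-1}=G-\frac{\tilde b}{n}Gy_k'y_k'^TG,\qquad \tilde b=\frac{g_k}{1+g_kQ_1}=b_k+O\big(|m_1(k-1)-1|+n^{-0.49}\big).$$

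We also expand $H_{k-1}^{-1}=(G^{-1}+\Sigma_k/n)^{-1}$. With $\mathbb E_{k-1}$ the expectation given the first $k-1$ samples, Taylor's formula gives

$$\operatorname{Tr}H_{k-1}^{-j}=\operatorname{Tr}G^j-j\,\mathbb E_{k-1}[b_kQ_{j+1}]+O\big(n^{-2}\|\Sigma_k\|^2\operatorname{Tr}G^{j+2}\big),$$

$$\varphi(k-1)=\operatorname{Tr}(BG)-\tfrac1n\mathbb E_{k-1}[b_kQ_B]+O(n^{-4/3}\log^4n).$$

Write $D_l=\mathbb E_{k-1}[b_kQ_l]-\tilde bQ_l$, and $\Delta$ for the increment from $k-1$ to $k$. Combining the two expansions,

$$\begin{aligned}
n\Delta m_1&=D_2+O(n^{-1/2}),\\
n\Delta m_2&=2D_3+\tilde b^2Q_2^2+o(1),\\
n\Delta m_3&=3D_4+3\tilde b^2Q_2Q_3-\tilde b^3Q_2^3+o(1),\\
n\Delta\varphi&=D_B+o(1).
\end{aligned}$$

*Step 3: summation.* Replacing $\tilde b$ by $b_k$ changes $D_2$ by $O(|m_1(k-1)-1|+n^{-0.49})$, and $D_3,D_4,D_B$ by $O(n^{-0.05})$. It turns them into martingale differences. By (4), their conditional $L^2$ norms are $O(\log^2n)$ for $D_2$ and $O(n^{0.35})$ for the others. By Doob's inequality, their partial sums up to $T$, divided by $n$, are w.h.p. uniformly $O(n^{-0.49})$ and $o(1)$ respectively.

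The same $o(1)$ bound holds for the martingale differences $(b_k^2-\mathbb E[b^2])m_2(k-1)^2$ and $Q_3-\mathbb E_{k-1}Q_3$. Furthermore $\mathbb E_{k-1}Q_3\le2(1+\mathbb E\|\xi_k\|^2)m_3(k-1)$. So w.h.p., for all $k\le T$,

$$\begin{aligned}
|m_1(k)-1|&\le O(n^{-0.49})+\frac Kn\sum_{i<k}|m_1(i)-1|,\\
m_2(k)&=\frac1c+\frac{\mathbb E[b^2]}n\sum_{i<k}m_2(i)^2+o(1),\\
m_3(k)&\le K+\frac Kn\sum_{i<k}(1+\mathbb E\|\xi_{i+1}\|^2)\,m_3(i),\\
\varphi(k)&=1/c+o(1),
\end{aligned}$$

where $K$ does not depend on $L_3$.

Gronwall's lemma gives $|m_1-1|=O(n^{-0.49})$. It also bounds $m_3$ by a constant independent of $L_3$, and we take $L_3$ above that constant. Comparison with the equation $m'=\mathbb E[b^2]m^2$ on $[0,1]$ gives $m_2\le(c-\mathbb E[b^2])^{-1}+o(1)$. Thus $T$ is regular, which forces $T=n$. We have shown that $H_n\succ0$ w.h.p. and $\operatorname{Tr}(BH_n^{-1})\to1/c$.

*Step 4: conclusion.* Write $H_n=H_n(b)$ and $Y'=[y_1',\dots,y_n']$. For the constant profile $-\sqrt c/2$, positivity of $H_n$ gives $\|Y'\|=O(\sqrt n)$ w.h.p. Since $\mathbb E\|Y-Y'\|_F^2=O(n/\log^2n)$, the same bound holds for $Y$. It follows that, for every profile, $\|H(b)\|=O(1)$ w.h.p. and $\|H_n(b)-H(b)\|\to0$.

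It remains to bound $H(b)$ from below. For small fixed $s>0$, w.h.p.

$$\Gamma\preceq\operatorname{Tr}\big(\Gamma H_n(b^{(s)})^{-1}\big)\,H_n(b^{(s)})\preceq K\,H_n(b^{(s)}),$$

with $K$ independent of $s$. Hence $H_n(b^{(s)})-s\,\mathbb E[b^2/\tau]\Gamma\succeq0$ when $s$ is small enough. By (3),

$$(1+s)H(b)\succeq\big(s(c-\mathbb E[b^2])-O(s^2)-o(1)\big)I_p\quad\text{w.h.p.}$$

This gives the lower bound, and with it $\|H_n(b)^{-1}-H(b)^{-1}\|\to0$. □

**Corollary 1.** *Let $b$ be a profile and $H=H(b)$. The $j$-th largest eigenvalue of $H^{-1/2}\Gamma H^{-1/2}$ tends to $\theta_j/c$. If $\mathbb Eb=c$ and $c+\theta_j\mathbb E[b/\tau]\ne0$, then w.h.p. the $j$-th smallest eigenvalue of $S(b)$ has the sign of this number and is bounded away from zero.*

*Proof.* Let $\Gamma_r$ retain the $r$ largest eigenvalues of $\Gamma$, so that $\|\Gamma-\Gamma_r\|\le\operatorname{Tr}\Gamma/r$. The matrix $H^{-1/2}\Gamma_rH^{-1/2}$ has the same spectrum as $\Gamma_r^{1/2}H^{-1}\Gamma_r^{1/2}$. By Theorem 1 and polarization, the latter is $\Gamma_r/c+o_P(1)$. Letting $r\to\infty$ proves the first claim. The second follows from

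$$S(b)=H^{1/2}\big(I_p+\mathbb E[b/\tau]\,H^{-1/2}\Gamma H^{-1/2}\big)H^{1/2}.\qquad\square$$

## 3. THE THRESHOLD AND THE CHOICE OF WEIGHTS

**Definition 2.** *Let $d_\theta=1+\theta/\tau$. The* blind threshold *is*

$$\theta_*=\left(\sqrt{\frac{1-c}{c}\,\mathrm{Var}(1/\tau)}-\mathbb E[1/\tau]\right)^{-1}$$

*if $c<1$ and the expression in parentheses is positive. Otherwise $\theta_*=\infty$.*

The number $(1-c)\mathbb E[d_\theta^2]-(\mathbb Ed_\theta)^2$ has the sign of $\theta-\theta_*$, so this is the transition (1). In Sections 3 and 4 we suppose $\theta_*<\infty$. Then $c<1$ and $\tau$ is not constant.

Given $t>0$, define for $\alpha\ge0$

$$h_\alpha=\frac{d_t}{1+\alpha d_t},\qquad b_\alpha=1-\frac{(1-c)h_\alpha}{\mathbb Eh_\alpha},\qquad \ell(\alpha)=\frac{1-c}{\mathbb Eh_\alpha}-\alpha,\qquad R(\theta,\alpha)=\frac{(1-c)\mathbb E[d_\theta h_\alpha]}{\mathbb Ed_\theta\,\mathbb Eh_\alpha}.$$

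Direct computation gives

$$\mathbb Eb_\alpha=c,\qquad \frac{b_\alpha}{1-b_\alpha}=\frac{\mathbb Eh_\alpha}{1-c}\Big(\frac1{d_t}-\ell(\alpha)\Big),\qquad c+\theta\,\mathbb E[b_\alpha/\tau]=\big(1-R(\theta,\alpha)\big)\mathbb Ed_\theta. \tag{5}$$

**Property 1.** *The function $R$ is continuous and strictly increasing in $\theta$. For $\theta>0$ it decreases strictly in $\alpha$, with limit $1-c$. The number $R(t,0)-1$ has the sign of $t-\theta_*$. If $\alpha>0$ and $R(t,\alpha)\le1$, then $b_\alpha$ is a profile and $\ell'(\alpha)<0$.*

*Proof.* For positive functions $U,V$ of $\tau$, let $\varrho(U,V)=\mathbb E[UV]/(\mathbb EU\,\mathbb EV)$. If $V$ and $U'/U$ are strictly increasing in $1/\tau$, then $\varrho(U',V)>\varrho(U,V)$. Indeed, the difference is a positive multiple of their covariance under the law of $\tau$ biased by $U$.

The functions $d_\theta$ (for $\theta>0$), $h_\alpha$, $d_{\theta'}/d_\theta$ (for $\theta<\theta'$) and $h_\alpha/h_{\alpha'}$ (for $\alpha<\alpha'$) are all strictly increasing in $1/\tau$. This gives the monotonicity of $R$. Continuity and the limit follow by dominated convergence, and the sign of $R(t,0)-1$ follows from $h_0=d_t$.

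For $\alpha>0$, the same comparison gives $(1-c)\varrho(h_\alpha,h_\alpha)<R(t,\alpha)$. We conclude from $\frac1{1+\alpha}\le h_\alpha\le\frac1\alpha$ and

$$c-\mathbb E[b_\alpha^2]=(1-c)\big(1-(1-c)\varrho(h_\alpha,h_\alpha)\big)=-(1-c)\ell'(\alpha).\qquad\square$$

Two values of $t$ will be used.

**Detection: $t=\theta_*$.** Every $b_\alpha$ with $\alpha>0$ is then a profile, and $\ell$ decreases from $\ell(0)$ to $-\infty$. For real $\lambda$, let $\alpha(\lambda)$ solve $\ell(\alpha)=\min(\lambda,\ell(0))$, and set

$$\Theta(\lambda)=-\frac{c}{\mathbb E[b_{\alpha(\lambda)}/\tau]}.$$

**Filtering: $t=\theta>\theta_*$.** There is a unique $\alpha>0$ with $R(\theta,\alpha)=1$. We set $\eta(\theta)=\theta\alpha/(1+\alpha)$. Since $h_\alpha$ is proportional to $d_\theta/d_{\eta(\theta)}$, this is the unique root $\eta\in(0,\theta)$ of

$$(1-c)\,\mathbb E\big[d_\theta^2/d_\eta\big]=\mathbb E[d_\theta]\;\mathbb E\big[d_\theta/d_\eta\big]. \tag{6}$$

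We put $\eta(\theta)=0$ for $\theta\le\theta_*$. The identity $\alpha d_\theta h_\alpha=d_\theta-h_\alpha$ and the equation $R(\theta,\alpha)=1$, which also reads $\mathbb E[b_\alpha d_\theta]=0$, give

$$\ell(\alpha)=\frac{1-c}{\mathbb Ed_\theta},\qquad \mathbb E[b_\alpha^2d_\theta]=-\frac{1-c}{\mathbb Eh_\alpha}\mathbb E[b_\alpha d_\theta h_\alpha]=\frac{c-\mathbb E[b_\alpha^2]}{\alpha}. \tag{7}$$

These weights depend on the textures, which can be estimated without knowing $C$. The leave-one-out mechanism is the one used in [3], [5].

**Proposition 2.** *Let $\delta>0$ solve $\mathbb E[\delta\tau/(1+\delta\tau)]=c$. Then $\max_i|\hat\tau_i/(\delta\tau_i)-1|\to0$.*

*Proof.* Let $M=\frac1n\sum_j\tau_jy_jy_j^T$, and let $M_{-i}$ be this sum without its $i$-th term. Split the indices into a fixed number of nearly equal blocks, so many that removing one block leaves an aspect ratio $c'<1$. Choose $\tau_0>0$ with $\pi_0=\mathbb P(\tau\ge\tau_0)>c'$.

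Apply Theorem 1 to the samples outside each block, with the profile $b=(c'/\pi_0)1_{\{\tau\ge\tau_0\}}$. Its proof does not use the convergence of the eigenvalues of $\Gamma$. Since $\mathbb Eb=c'$ and $0\le b/(1-b)\le K\tau$, we get $M_{-i}\succeq\varepsilon I_p$ for all $i$ w.h.p.

Let $\delta_n=\frac1n\operatorname{Tr}M^{-1}$. By interlacing, $|\frac1n\operatorname{Tr}M_{-i}^{-1}-\delta_n|\le1/(\varepsilon n)$. The vector $z_i$ is independent of $M_{-i}$, so Assumption 2 gives, uniformly in $i$,

$$\sqrt{\hat\tau_i/\tau_i}=\frac{\|M_{-i}^{-1/2}(z_i+\xi_i)\|}{\sqrt n}=\sqrt{\delta_n}+o_P(1)+O\Big(\frac{\|\xi_i\|}{\sqrt n}\Big). \tag{8}$$

The last term is negligible because $\max_i\|\xi_i\|^4=O_P(n)$. Finally, $\hat\tau_i/(1+\hat\tau_i)=x_i^T(XX^T)^{-1}x_i$, and these numbers sum to $p$. The law of large numbers and monotonicity then force $\delta_n\to\delta$. □

## 4. DETECTION AND EXTRACTION OF THE SIGNAL

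The procedure uses only $X$ and has no tuning parameter.

1. Compute the $\hat\tau_i$ of (2). Define $\hat\theta_*$ and $\hat\Theta$ as in Section 3, with the empirical law of the $\hat\tau_i$ in place of the law of $\tau$, and $p/n$ in place of $c$.
2. Let $\hat\lambda_1\le\hat\lambda_2\le\cdots$ be the eigenvalues of $\hat C_0^{-1}\hat C_{\hat\theta_*}$, and set $\hat\theta_j=\hat\Theta(\hat\lambda_j)$.
3. Let $\hat\beta$ minimize $\beta^T\hat C_{\hat\theta_1}\beta/\beta^T\hat C_0\beta$.

The proofs show that these quantities are well defined w.h.p.

**Theorem 2.** *Under Assumptions 1–4, if $\theta_*<\infty$, then for every fixed $j$,*

$$\frac{\hat\theta_j}{\hat\theta_*}\to\max\Big(\frac{\theta_j}{\theta_*},1\Big).$$

*In particular, for any $\varepsilon>0$, the test $\hat\theta_1>(1+\varepsilon)\hat\theta_*$ has vanishing false alarm probability, and its power tends to one whenever $\theta_1>(1+\varepsilon)\theta_*$.*

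*Proof.* Replacing $(\tau,C)$ by $(\delta\tau,C/\delta)$ leaves the data unchanged and multiplies $\theta_j$ and $\theta_*$ by $\delta$. We may thus assume $\delta=1$. Proposition 2 and Assumption 3 then give $\hat\theta_*\to\theta_*$.

If $\hat t\to t>0$, then $\tau_i/(\hat\tau_i+\hat t)-\tau_i/(\tau_i+t)\to0$ uniformly in $i$. By (5) and the bound on $\|Y\|$, for $\alpha>0$,

$$C^{-1/2}\big(\hat C_{\hat t}-\ell(\alpha)\hat C_0\big)C^{-1/2}=\frac{1-c}{\mathbb Eh_\alpha}\,S(b_\alpha)+o_P(1) \tag{9}$$

in operator norm. Take $t=\theta_*$. By Sylvester's law of inertia, Corollary 1 and (5), w.h.p.

$$\hat\lambda_j>\ell(\alpha)\ \text{ if }R(\theta_j,\alpha)<1,\qquad \hat\lambda_j<\ell(\alpha)\ \text{ if }R(\theta_j,\alpha)>1.$$

If $\theta_j\le\theta_*$, the first case holds for all $\alpha>0$, and we put $\alpha_j=0$. If $\theta_j>\theta_*$, then $R(\theta_j,0)>1$, and $R(\theta_j,\cdot)$ crosses $1$ at a unique $\alpha_j>0$. In both cases $\min(\hat\lambda_j,\ell(0))\to\ell(\alpha_j)$. Moreover, (5) gives $\mathbb E[b_{\alpha_j}/\tau]=-c/\max(\theta_j,\theta_*)$.

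The empirical versions of $\mathbb Eh_\alpha$ and $\mathbb E[h_\alpha/\tau]$ converge for each $\alpha\ge0$. They are monotone in $\alpha$ with continuous limits, so the convergence is locally uniform. As $\ell$ is strictly decreasing, the empirical root $\hat\alpha(\hat\lambda_j)$ tends to $\alpha_j$. Hence $\hat\theta_j\to\max(\theta_j,\theta_*)$. □

A filter $\beta\ne0$ is judged by its output signal-to-noise ratio

$$\mathrm{SNR}(\beta)=\frac{\|A^T\beta\|^2}{n\,\beta^TC\beta}=v^T\Gamma v,\qquad v=\frac{C^{1/2}\beta}{\|C^{1/2}\beta\|}.$$

An observer who knows $C$ and $A$ reaches $\theta_1$.

**Theorem 3.** *Under Assumptions 1–4, if $\theta_1>\theta_*$, then $\mathrm{SNR}(\hat\beta)\to\eta(\theta_1)$, the root of (6).*

This follows from a statement that we shall use again in Section 5.

**Proposition 3.** *Let $t=\theta=\theta_1>\theta_*$, let $\alpha$ solve $R(\theta,\alpha)=1$, and let $S=S(b_\alpha)$. Then $\lambda_{\min}(S)\to0$. Any random unit vectors $v$ with $v^TSv\to0$ satisfy $v^T\Gamma v\to\eta(\theta)$.*

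*Proof.* Write $b=b_\alpha$, which is a profile by Property 1. By (5), $S=H(b)-\frac c\theta\Gamma$. Theorem 1 and Corollary 1 show that $\lambda_{\min}(H(b')-\frac c\theta\Gamma)\to0$ for *every* profile $b'$. Taking $b'=b$ proves the first claim.

Now take $b'=b^{(s)}$ and evaluate the quadratic form at $v$. Using (3) and $v^TH(b)v=\frac c\theta v^T\Gamma v+o_P(1)$, we get

$$s\Big[\Big(\frac c\theta+\mathbb E[b^2/\tau]\Big)v^T\Gamma v-(c-\mathbb E[b^2])\Big]\ge-O(s^2)-o_P(1).$$

This holds for small $s$ of either sign, so the bracket tends to zero. By (7),

$$v^T\Gamma v\to\frac{\theta\,(c-\mathbb E[b^2])}{c-\mathbb E[b^2]+\mathbb E[b^2d_\theta]}=\frac{\theta\alpha}{1+\alpha}.\qquad\square$$

*Proof of Theorem 3.* The rescaling used above multiplies both $\mathrm{SNR}$ and $\eta(\theta_1)$ by $\delta$, so again assume $\delta=1$. Then $\hat\theta_1\to\theta_1$, and (9) holds with $t=\theta_1$. Also $C^{-1/2}\hat C_0C^{-1/2}=\frac1nYY^T+o_P(1)$. Its spectrum is w.h.p. bounded away from $0$ and $\infty$, by Theorem 1 for the constant profile $c$.

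With $\alpha$ and $S$ as in Proposition 3, the filter $\hat\beta$ minimizes $\beta^T(\hat C_{\hat\theta_1}-\ell(\alpha)\hat C_0)\beta/\beta^T\hat C_0\beta$. This minimum tends to zero because $\lambda_{\min}(S)\to0$. The unit vector $v$ associated with $\hat\beta$ therefore satisfies $v^TSv\to0$, and Proposition 3 applies. □

**Remark 1.** *If $c<1$ and $\mathbb E[\tau^{-2}]=\infty$, every $\theta>0$ is detectable, by a test that depends on $\theta$ and on the law of $\tau$.*

To see this, normalize $\delta=1$. Take a continuous $f_0\ge0$, zero near $0$ and constant near $\infty$, with $\sup f_0<1$ and $\mathbb Ef_0=c$. Since $1/\tau\notin L^2$, there is a continuous $f\ge0$, compactly supported in $(0,\infty)$, with $\mathbb E[f^2]$ arbitrarily small and $\mathbb E[f/\tau]$ arbitrarily large. Then $b=(1+\mathbb Ef/c)f_0-f$ is a profile with $\mathbb Eb=c$ and $c+\theta\,\mathbb E[b/\tau]<0$.

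For profiles vanishing near $0$, one may set $\xi_i=0$ when $\tau_i$ is small, and the proofs of Section 2 apply. Hence (8) still holds, and gives $\hat\tau_i=(1+o_P(1))\tau_i+o_P(1)$ uniformly. By Corollary 1, the matrix $\sum_i\frac{b(\hat\tau_i)}{1-b(\hat\tau_i)}\frac{x_ix_i^T}{\hat\tau_i}$ is w.h.p. positive definite when $A=0$, and w.h.p. not so when $\theta_1\ge\theta$.

## 5. OPTIMALITY AMONG ALL PROCEDURES

We return to Assumptions 1–4 and now allow $\theta_*=\infty$. Fix $\theta>0$ with $\theta\ne\theta_*$, write $d=d_\theta$, and set

$$\lambda=\frac{\mathbb Ed}{\mathbb E[d^2]}\ \text{ if }\theta<\theta_*,\qquad \lambda=\frac{1-c}{\mathbb Ed}\ \text{ if }\theta>\theta_*.$$

In both cases $0<\lambda\le1$. We consider Gaussian $z_i$ and

$$C=I_p-(1-\lambda)ee^T,\qquad A=\sqrt{\lambda\theta}\;e\,\omega^T, \tag{10}$$

where $e\in\mathbb R^p$ is a unit vector and $\omega\in\mathbb R^n$ satisfies $|\frac1n\|\omega\|^2-1|\le n^{-1/3}$ and $\sum_i\omega_i^4\le4n$. Every such sequence satisfies Assumption 4 with $\theta_1=\theta$.

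**Theorem 4.** *Let the $z_i$ be Gaussian, and let procedures depend on $X$, on $\tau_1,\dots,\tau_n$ and on $\theta$.*

*(i) Let $\theta<\theta_*$. If a sequence of tests has vanishing rejection probability for $(C,A)=(I_p,0)$, then its power tends to zero along some sequence (10).*

*(ii) Let $\theta\ne\theta_*$. For every sequence of filters $\beta$ and every $\varepsilon>0$, there is a sequence (10) along which $\mathrm{SNR}(\beta)\le\eta(\theta)+\varepsilon$ w.h.p.*

*Proof.* Draw $e$ uniformly on the sphere and $\omega\sim\mathcal N(0,I_n)$, independently of everything else. The conditions on $\omega$ hold w.h.p. By averaging, it suffices to prove both claims under the resulting law $\mathbb P_1$.

Given $e$ and the textures, the vectors $\tilde x_i=x_i/\sqrt{\tau_i}$ are independent, with

$$\tilde x_i\sim\mathcal N\big(0,\,I_p+(\sigma_i^2-1)ee^T\big),\qquad \sigma_i^2=\lambda(1+\theta/\tau_i).$$

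Under the null law $\mathbb P_0$ they are standard Gaussian. With $\zeta_i=e^T\tilde x_i$, the likelihood ratio given $e$ is

$$L_e=\prod_i\sigma_i^{-1}\exp\big(-\tfrac12(\sigma_i^{-2}-1)\zeta_i^2\big).$$

We normalize filters by $\|\beta\|=1$, so that

$$\mathrm{SNR}(\beta)=\frac{\|\omega\|^2}{n}\cdot\frac{\theta\lambda(\beta^Te)^2}{1-(1-\lambda)(\beta^Te)^2}. \tag{11}$$

The second factor is a continuous increasing function of $|\beta^Te|$.

**Below the threshold.** We use a truncated second moment, following the general scheme of [18]. Let $\sigma^2=\lambda d$. The choice of $\lambda$ gives

$$\mathbb E[\sigma^2]=\mathbb E[\sigma^4]=\kappa:=\frac{(\mathbb Ed)^2}{\mathbb E[d^2]},$$

and $\theta<\theta_*$ means $1-\kappa<c$. Fix $c'\in(1-\kappa,c)$.

For $u\ge0$, let $r(u)\in[0,1)$ solve $r/(1-r^2)=u$, and put $\Phi(u)=u\,r(u)+\frac12\log(1-r(u)^2)$. Then $\Phi'=r$. The function $r$ is concave, being the inverse of an increasing convex function. So $\Phi(u)/u=\int_0^1r(su)\,ds$ is concave too. Under the law biased by $\sigma^2$, the variable $\sigma^2$ has mean one. Jensen's inequality therefore gives

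$$\mathbb E\,\Phi(\gamma\sigma^2)\le\kappa\,\Phi(\gamma)\qquad(\gamma\ge0). \tag{12}$$

Choose $q_1\in(0,1)$ with $\lambda^{-1/2}\exp(1)(1-q_1^2)^{c/2}<1$, and let $\gamma_1=q_1/(1-q_1^2)$. Write $r_i=r(\gamma\sigma_i^2)$. Let $\mathcal G_e$ be the event that

$$\Big|\frac1n\sum_i\zeta_i^2-\kappa\Big|\le\varepsilon_n,\qquad \Big|\frac1n\sum_i\sigma_i^2\zeta_i^2-\kappa\Big|\le\varepsilon_n,$$

$$\sup_{0\le\gamma\le\gamma_1}\Big|\frac1n\sum_i\Big(\gamma r_i\zeta_i^2+\tfrac12\log(1-r_i^2)\Big)-\mathbb E\,\Phi(\gamma\sigma^2)\Big|\le\varepsilon_n.$$

Under $\mathbb P_1$ the pairs $(\sigma_i,\zeta_i)$ are i.i.d. The last summands are continuous in $\gamma$ and dominated by $\gamma_1(\zeta_i^2+\sigma_i^2)$. By the uniform law of large numbers, $\mathbb P_1(\mathcal G_e)\to1$ for some $\varepsilon_n\to0$.

Set $\tilde L_e=L_e1_{\mathcal G_e}$. The quantity $N(q)=\mathbb E_0[\tilde L_e\tilde L_{e'}]$ is an even function of $q=e^Te'$. We claim that, for large $n$,

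$$N(q)\le(1-q^2)^{-c'n/2}\qquad(0\le q\le q_1). \tag{13}$$

Let $\gamma=q/(1-q^2)$, so that $r(\gamma)=q$. The standard Gaussian pair with correlation $q$ has density

$$k_q(u,u')=(1-q^2)^{-1/2}\exp\Big(\gamma uu'-\frac{\gamma q}2(u^2+u'^2)\Big)$$

with respect to the independent pair. Hence $N(q)$ is the expectation of $\prod_ik_q(\zeta_i,\zeta_i')$, where $\zeta_i,\zeta_i'$ are now *independent* $\mathcal N(0,\sigma_i^2)$ given the textures, restricted to the event that both $\zeta$ and $\zeta'$ satisfy the three conditions above.

For small $q$, use the first condition on $\zeta$ and $\zeta'$, integrate $\exp(\gamma\zeta^T\zeta')$ over $\zeta'$, and use the second condition on $\zeta$. This gives

$$\frac1n\log N(q)\le-\frac12\log(1-q^2)-\gamma q(\kappa-\varepsilon_n)+\frac{\gamma^2}2(\kappa+\varepsilon_n)=\frac{q^2}2\big(1-\kappa+O(q^2+\varepsilon_n)\big).$$

Thus (13) holds on a fixed interval $[0,q_0]$.

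For $q_0\le q\le q_1$, we compare with $\prod_ik_{r_i}(\zeta_i/\sigma_i,\zeta_i'/\sigma_i)$, which has expectation one. Since $r_i/(1-r_i^2)=\gamma\sigma_i^2$, the cross terms cancel in the ratio of the two products. The logarithm of this ratio is

$$-\frac n2\log(1-q^2)+\frac12\sum_i\log(1-r_i^2)+\frac\gamma2\sum_i(r_i-q)(\zeta_i^2+\zeta_i'^2).$$

By the first and third conditions and (12), it is at most

$$n\Big(-\frac12\log(1-q^2)+\kappa\big(\Phi(\gamma)-\gamma q\big)+O(\varepsilon_n)\Big)=n\Big(-\frac{1-\kappa}2\log(1-q^2)+O(\varepsilon_n)\Big).$$

This completes the proof of (13).

For independent uniform $e,e'$, the density of $q$ is at most $\sqrt p\,(1-q^2)^{(p-3)/2}$. Also $N(q)\le\sup\tilde L_e\le\lambda^{-n/2}\exp(n)$, so by the choice of $q_1$ the range $|q|>q_1$ contributes $o(1)$ to $\mathbb E[N(q)]$. With (13) and $c'<c$, we obtain

$$\mathbb E[N(q)]=O(1),\qquad \mathbb E[q^2N(q)]\to0.$$

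For a test $\psi$ with values in $[0,1]$, the Cauchy–Schwarz inequality gives

$$\mathbb E_1\psi\le\mathbb P_1(\mathcal G_e^c)+\big(\mathbb E[N(q)]\;\mathbb E_0\psi\big)^{1/2}.$$

This proves (i). For a filter $\beta$, bounding a quadratic form by the Frobenius norm gives

$$\mathbb E_1\big[1_{\mathcal G_e}(\beta^Te)^2\big]\le\mathbb E_0\Big\|\int\tilde L_e\,ee^T\,de\Big\|_F\le\mathbb E[q^2N(q)]^{1/2}\to0.$$

By (11), this proves (ii) for $\theta<\theta_*$.

**Above the threshold.** The posterior density of $e$ on the sphere is proportional to $\exp(-\frac n2e^TBe)$, where

$$B=\frac1n\sum_i(\sigma_i^{-2}-1)\tilde x_i\tilde x_i^T.$$

By (7), $\lambda=\ell(\alpha)$ for the $\alpha$ of Proposition 3. By (5), $B$ is then a fixed positive multiple of $C^{1/2}SC^{1/2}$. Our earlier results hold along every sequence (10), hence uniformly over them, and hence under $\mathbb P_1$.

Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $B$, with orthonormal eigenvectors $u_j$, and put $e_j=u_j^Te$. Proposition 3 gives $\mu_1\to0$ and $\mathrm{SNR}(u_1)\to\eta(\theta)>0$. By (11), $|e_1|$ tends to a positive constant. Since $S-H(b_\alpha)$ has rank one, Theorem 1 and interlacing show that $\mu_2$ is w.h.p. bounded below by a positive constant.

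Write $\langle\cdot\rangle$ for posterior expectation. Integrating the function $e_1e_j$ by parts along the rotations of the plane $(u_1,u_j)$ gives

$$n(\mu_j-\mu_1)\langle e_1^2e_j^2\rangle=\langle e_1^2-e_j^2\rangle\le1\qquad(j\ge2).$$

The posterior is invariant under a change of sign of any $e_j$. Hence, for any filter $\beta=\sum_j\beta_ju_j$,

$$\Big\langle e_1^2\Big(\sum_{j\ge2}\beta_je_j\Big)^2\Big\rangle=\sum_{j\ge2}\beta_j^2\langle e_1^2e_j^2\rangle\le\frac1{n(\mu_2-\mu_1)}\to0.$$

It follows that $|\beta^Te|\le|e_1|+o_P(1)$. By (11), $\mathrm{SNR}(\beta)\le\mathrm{SNR}(u_1)+o_P(1)$, which proves (ii). □

## 6. CONCLUDING REMARKS

Theorems 2–4 settle the choice of weights when $C$ is unknown. One compares Tyler's weight $1/\tau$ with the weight $1/(\tau+t)$, taking $t=\theta_*$ to detect and $t=\theta_1$ to filter. Since the converse uses only the covariances (10), knowing $C$ up to a rank one term gives the same threshold and the same minimax output ratio as knowing nothing about it.

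For Student noise with $\nu$ degrees of freedom, $1/\tau$ is distributed as $\chi^2_\nu/\nu$, and

$$\theta_*=\Big(\sqrt{\frac{2(1-c)}{\nu c}}-1\Big)^{-1}\quad\text{if }c<\frac2{\nu+2},\qquad \theta_*=\infty\quad\text{otherwise}.$$

Heavier tails thus lower the threshold. With fewer than $(1+\nu/2)p$ samples, no fixed signal-to-noise ratio suffices. Formally, a variable $1/\tau$ taking only the values $0$ and $1$ describes a signal-bearing sample together with a noise-only sample, and $\theta_*$ then reduces to the two-sample threshold of [9].

Our optimality statements concern the worst case over signals, which is reached by Gaussian waveforms. Prior knowledge of the waveform, for instance that it is constant, can lower the threshold. We have not treated the converse at $\theta=\theta_*$, nor the fluctuations of $\hat\theta_1$, which would be needed to calibrate the test at a prescribed false alarm rate.
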